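# A Note on Approximate Gomory–Hu Trees for Graphic Polymatroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *augmentation capacity* of two vertices of a weighted graph is the largest weight that can be added between them without raising the fractional arboricity. One max-flow computation gives one capacity. We ask whether all the capacities admit a Gomory–Hu type description, and show that they do approximately but not exactly. Every graph has a random tree whose distances are never below the capacities and are at most 32 times the capacities in expectation. For a graph with $n$ vertices, a Monte Carlo algorithm using $O(n\log n)$ max-flow computations produces $O(\log^2 n)$ numbers per vertex which determine every capacity within a factor of 2. Exact values require $\Omega(n^2)$ bits in the worst case. Assuming the Strong Exponential Time Hypothesis, they also require $n^{3-o(1)}$ time on sparse graphs.

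**keywords:** Algorithms, Graphic Polymatroids, Arboricity, Gomory–Hu Trees, Metric Embeddings.

## 1 Introduction

Let $G(V,E,w)$ be a connected simple graph with $n\ge2$ vertices, $m$ edges and positive rational edge weights $w$. For $U\subseteq V$, we write $\mathcal E(U)$ for the set of edges inside $U$. The *fractional arboricity* $\sigma$ is the least number for which the *slack*
$$s(U)=\sigma(|U|-1)-w(\mathcal E(U))$$
is nonnegative for all nonempty $U$. In other words, it is the least $\sigma$ for which $w$ lies in the graphic polymatroid $GP(\sigma)$. Define
$$\epsilon(u,v)=\min\{s(U)\mid u,v\in U\subseteq V\}.$$
For $u\ne v$, this is the largest weight that can be added between $u$ and $v$, on an old edge or a new one, while $\sigma$ stays the same. We call it the *augmentation capacity* of the pair.

Patkar and Narayanan [19] solve the *optimal covering augmentation* problem, treated earlier by Gabow [10], by a greedy method. Each of its minimization steps evaluates one augmentation capacity by one max-flow computation, and they prove that $O(n)$ steps suffice. Their count recalls the theorem of Gomory and Hu [13], by which $n-1$ flows and one tree give all the pairwise minimum cut values of a graph. This suggests a question: *do about $n$ flows, or a single tree, give all $\binom n2$ augmentation capacities?*

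We know of no earlier work on this question. Recent algorithms find the arboricity [2, 8] and the hierarchy of minimum ratio cuts [4] in almost-linear time, but they do not supply the capacities. For these, the available method is one flow per pair.

The capacities satisfy the triangle inequality, so results on general metrics apply to them. General metrics embed in random trees with expected stretch $O(\log n)$ [7], which cannot be improved even for series-parallel graphs [16]. They can be stored within a factor of 3 in $O(n^{3/2})$ words, and any smaller factor requires $\Omega(n^2)$ bits [21]. Better embeddings are known for outerplanar graphs [16], for doubling trees of bounded turning [9] and for snowflakes of spaces of finite Nagata dimension [12].

In this paper we improve on the general bounds for the augmentation capacities of **every** weighted graph.

- One random tree, with auxiliary nodes allowed, has expected stretch at most **32** (Theorem 1).
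- With high probability, $O(n\log n)$ flows give all capacities within a factor of **2**, stored in $O(n\log^2 n)$ numbers (Theorem 2).
- Exact values cannot be stored in $o(n^2)$ bits. Under the Strong Exponential Time Hypothesis (SETH) they cannot be found much faster than by one flow per pair on sparse graphs. A single deterministic tree may need stretch $\Omega(n)$ (Theorem 3).

The main new step is the unfolding procedure of Section 3. Taking a shortcut when a path becomes too long is an idea familiar from [17], and breaking cycles at random places is familiar from [16]. Our procedure triggers shortcuts by *expected* lengths, which makes its random choices independent. Theorem 2 adapts the arborescence sampling and centroid decomposition that Cen et al. [3] use to find one directed minimum cut. The SETH bound follows the approach of Krauthgamer and Trabelsi [18] to all-pairs max-flow.

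## 2 Preliminaries and Notation

For nonempty $A\subseteq V$, let
$$\delta(A)=\min\bigl(\sigma,\ \min\{s(U)\mid A\subseteq U\subseteq V\}\bigr).$$
This function is nonnegative and nondecreasing, and it vanishes on singletons. Since $s(\{u,v\})\le\sigma$, we have $\delta(\{u,v\})=\epsilon(u,v)$.

**Lemma 1** *If $A\cap B\neq\emptyset$, then $\delta(A)+\delta(B)\ge\delta(A\cup B)+\delta(A\cap B)$. In particular, $\epsilon(u,v)\le\epsilon(u,c)+\epsilon(c,v)$ for all $u,v,c\in V$.*

**Proof:** If $\delta(A)$ or $\delta(B)$ equals $\sigma$, use monotonicity and $\delta(A\cup B)\le\sigma$. Otherwise choose minimizers $U\supseteq A$ and $W\supseteq B$. As $w(\mathcal E(\cdot))$ is supermodular,
$$s(U)+s(W)\ge s(U\cup W)+s(U\cap W)\ge\delta(A\cup B)+\delta(A\cap B).$$
For the last assertion, take $A=\{u,c\}$ and $B=\{c,v\}$. **q.e.d**

By Edmonds [5], $GP(1)$ is the convex hull of the incidence vectors of forests. So there is a random forest containing each edge $e$ with probability $w(e)/\sigma$, and such a distribution can be computed in polynomial time [14]. The expected number of components that this forest induces on $U$ is $|U|-w(\mathcal E(U))/\sigma=1+s(U)/\sigma$. Extend the forest arbitrarily to a spanning tree. Markov's inequality gives the following standard fact.

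**Lemma 2** *There is a random spanning tree $F$ such that each nonempty $U\subseteq V$ induces a disconnected subgraph of $F$ with probability at most $s(U)/\sigma$.*

Let $T$ be a tree with nonnegative edge lengths whose nodes include $V$, and let $d_T$ be its distance function. We call $T$ *dominating* if $d_T(u,v)\ge\epsilon(u,v)$ for all $u,v\in V$.

## 3 Unfolding Algorithm for Graphic Polymatroids

Spanning trees of $G$ will not serve as our trees. Join $v_i$ to $v_j$ with weight 1 whenever $1\le i<j\le k$ and $j-i\le2$, and attach one pendant edge of weight 2. Then $\sigma=2$ and $\epsilon(v_i,v_j)=1$ for all $i\ne j$. Yet every path from $v_1$ to $v_k$ has $\Omega(k)$ edges. We therefore start with the tree of Lemma 2 and modify it.

Fix a tree $F$ on $V$ and a root $o$. Write $a\preceq v$ if $a$ is an ancestor of $v$ or $a=v$, and call the vertices nearer the root *higher*. Let $[u,v]$ be the path of $F$ between $u$ and $v$, and let $D(u,v)$ be the value of $\delta$ on its vertex set. Then $D(u,v)\ge\epsilon(u,v)$. For a function $f$ on edges, $f[a,b]$ denotes its sum over the edges of $[a,b]$.

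Suppose that $a$ is the parent of $b$ and $b\preceq v$. The *length of $ab$ as seen from $v$* is
$$\alpha_v(ab)=D(a,v)-D(b,v).$$
For $b\preceq u\preceq v$, monotonicity and Lemma 1, applied to $[a,u]$ and $[b,v]$, give
$$0\le\alpha_v(ab)\le\alpha_u(ab).\tag{1}$$
For arbitrary $a\preceq b\preceq v$, the sum telescopes:
$$\alpha_v[a,b]=D(a,v)-D(b,v),\qquad \alpha_v[a,v]=D(a,v).\tag{2}$$

The algorithm grows a rooted tree $T$, each node of which is a copy of one vertex of $F$. Each $v\in V$ receives a path $Q_v$ that starts at the root of $T$ and is a copy of $[o,v]$. We identify $v$ with the last node of $Q_v$.

For an edge $e$ of $[o,v]$, let $\ell_v(e)$ be the length of its copy on $Q_v$. Put $\mu_v(e)=\mathbf E\,\ell_v(e)$. This expectation is over all coin tosses of the algorithm, with $F$ fixed.

**Algorithm Unfold**

1. Let $T$ and $Q_o$ consist of one copy of $o$.
2. Process the vertices $v\ne o$, parents before children. With $p$ the parent of $v$:
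   - For each $a\preceq p$, put $A_v(a)=\mu_p[a,p]+D(p,v)$.
   - Set $R_v=p$.
   - If $A_v(a)>2D(a,v)$ for some $a\preceq p$, let $c_v$ be the lowest such $a$, and reset $R_v=c_v$ with probability
   $$q_v=\frac{D(p,v)}{A_v(c_v)-D(c_v,v)}.$$
   - At the copy of $R_v$ on $Q_p$, attach a new copy of $[R_v,v]$ with edge lengths $\alpha_v$.
   - Let $Q_v$ follow $Q_p$ to the point of attachment and then follow the new path.

The denominator of $q_v$ exceeds $D(c_v,v)\ge D(p,v)\ge0$, so $0\le q_v<1$. The vector $\mu_v$ is obtained from $\mu_p$, $\alpha_v$ and $q_v$ in $O(n)$ operations. In particular, $c_v$ and $q_v$ do not depend on the outcomes of earlier tosses, so **the choices $R_v$ are independent**.

We now state the main theorem. Its proof occupies the next two subsections.

**Theorem 1** *Let $T$ be the output of* **Unfold** *on the random tree $F$ of Lemma 2. Then $T$ is always dominating, and*
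$$\mathbf E\,d_T(u,v)\le32\,\epsilon(u,v)\qquad\text{for all }u,v\in V.$$
*The tree can be sampled with polynomially many arithmetic operations and tosses of biased coins.*

### 3.1 Correctness of the Unfolding Algorithm

Let $p$ be the parent of $v$. The last edge of $Q_v$ always has length $\alpha_v(pv)=D(p,v)$. For an edge $e$ of $[o,p]$, the length $\ell_v(e)$ is either $\ell_p(e)$ or $\alpha_v(e)$. Hence (1) and induction give
$$\alpha_v(e)\le\ell_v(e)\le\ell_u(e)\qquad\text{whenever }u\preceq v\text{ and }e\text{ is an edge of }[o,u].\tag{3}$$

Now take any $u,v\in V$. The last node shared by $Q_u$ and $Q_v$ is a copy of a common ancestor $c$ of $u$ and $v$. By (3), (2) and Lemma 1,
$$d_T(u,v)=\ell_u[c,u]+\ell_v[c,v]\ge D(c,u)+D(c,v)\ge\epsilon(u,v).$$
Thus,

**Lemma 3** *The tree $T$ is dominating for every $F$ and every outcome of the tosses.*

### 3.2 Bound on the Expected Stretch

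We keep $F$ fixed until the proof of Theorem 1. The probability $q_v$ was chosen so that the expected saving from the shortcut equals the length of the new last edge. This has two consequences.

**Lemma 4** *If $a\preceq v$, then (i) $\mu_v[a,v]\le2D(a,v)$, and (ii) $\mu_v[o,v]\ge\mu_a[o,a]$.*

**Proof:** We use induction on the depth of $v$. The case $a=v$ is trivial, so let $a\preceq p$, where $p$ is the parent of $v$. For (ii) it suffices to show that $\mu_v[o,v]\ge\mu_p[o,p]$.

Suppose first that $c_v$ is undefined. Then $\mu_v[a,v]=A_v(a)\le2D(a,v)$, and $\mu_v[o,v]=\mu_p[o,p]+D(p,v)$.

Suppose now that $c=c_v$ is defined. If $a$ is strictly below $c$, then (3) and the choice of $c$ give $\mu_v[a,v]\le A_v(a)\le2D(a,v)$. If $a\preceq c$, then, as $R_v$ is independent of $\ell_p$,
$$\mu_v[a,v]=A_v(a)-q_v\bigl(A_v(c)-D(c,v)\bigr)=\mu_p[a,p].$$
This is at most $2D(a,p)\le2D(a,v)$, which proves (i). Taking $a=o$ in the same identity proves (ii). **q.e.d**

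Lemma 4 controls the part of $Q_v$ below the copy of $a$. But $Q_v$ may leave $Q_a$ far above that copy. The next lemma bounds the cost of this detour.

**Lemma 5** *If $a\preceq v$, then $\mathbf E\,d_T(a,v)\le8D(a,v)$.*

**Proof:** Assume $a\ne v$. Let $z$ be the highest of the vertices $R_t$, where $t$ ranges over the vertices of $[a,v]$ other than $a$. The child of $a$ is one such $t$, so $z\preceq a$. The paths $Q_a$ and $Q_v$ agree as far as the copy of $z$. Put
$$X=\ell_a[z,a],\qquad Y=\ell_v[z,v].$$
Then $d_T(a,v)\le X+Y$ and $Y-X=\ell_v[o,v]-\ell_a[o,a]$. By Lemma 4(ii),
$$\mathbf E X\le\mathbf E Y.\tag{4}$$

We claim that, for every outcome,
$$\ell_v[z,a]\le\tfrac12\,\mu_a[z,a].\tag{5}$$
This is trivial if $z=a$. Otherwise choose $t$ as above with $R_t=z$, and let $p$ be its parent. Since $z$ is strictly above $a$ and $a\preceq p$, we must have $z=c_t$. The definition of $c_t$ gives $A_t(z)>2D(z,t)$ and $A_t(a)\le2D(a,t)$. Subtracting and using (2), we get
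$$\mu_p[z,a]>2\alpha_t[z,a]=2\ell_t[z,a].$$
By (3), $\mu_a[z,a]\ge\mu_p[z,a]$ and $\ell_t[z,a]\ge\ell_v[z,a]$. This proves (5).

The lengths $\ell_a$ depend only on the choices $R_t$ with $t\preceq a$, whereas $z$ depends only on choices made strictly below $a$. So $z$ is independent of $\ell_a$, and $\mathbf E\,\mu_a[z,a]=\mathbf EX$. Now (5), Lemma 4(i) and (4) give
$$\mathbf EY=\mathbf E\,\ell_v[z,a]+\mu_v[a,v]\le\tfrac12\mathbf EX+2D(a,v)\le\tfrac12\mathbf EY+2D(a,v).$$
Hence $\mathbf EX\le\mathbf EY\le4D(a,v)$. **q.e.d**

**Proof of Theorem 1:** Domination is Lemma 3. Let $a$ be the lowest common ancestor of $u$ and $v$ in $F$. By Lemma 5 and the monotonicity of $\delta$,
$$\mathbf E[d_T(u,v)\mid F]\le8D(a,u)+8D(a,v)\le16D(u,v).$$
Choose $U$ containing $u$ and $v$ with $s(U)=\epsilon(u,v)$. If $U$ is connected in $F$, then it contains $[u,v]$, and so $D(u,v)\le\epsilon(u,v)$. By Lemma 2, the opposite case has probability at most $\epsilon(u,v)/\sigma$, and we always have $D(u,v)\le\sigma$. Therefore $\mathbf E\,D(u,v)\le2\epsilon(u,v)$, and the bound follows.

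Each value of $D$ is found by one max-flow computation (Section 7.1). Given these values, **Unfold** takes $O(n^2)$ operations. **q.e.d**

The auxiliary nodes can be removed. Gupta [15] proved that for any weighted tree $T$ and any subset $V$ of its nodes, there is a weighted tree $T'$ on $V$ alone with $d_T\le d_{T'}\le8d_T$ on $V$. Lower the length of each edge $xy$ of $T'$ to $\epsilon(x,y)$. The tree remains dominating, by Lemma 1. Also, tree distances and their averages embed isometrically in $\ell_1$. Thus,

**Corollary 1** *There is a random tree with node set $V$, each of whose $n-1$ edges $xy$ has length $\epsilon(x,y)$, which is dominating and has expected stretch at most 256 for every pair. Moreover, $\epsilon$ embeds in $\ell_1$ with distortion at most 32.*

## 4 All Capacities within a Factor of Two

We next obtain a guarantee for all pairs at once, using few flows. A weaker form of Lemma 2 is enough here, and it can be achieved quickly. Its proof is in Section 7.2.

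**Lemma 6** *With one max-flow computation and $O(nm\log^2n)$ further operations, a randomized algorithm builds a list of forests that has the following property with probability at least $1-1/(2n)$. Every nonempty $U$ with $s(U)\le\sigma/2$ is connected in at least one sixth of the forests.*

For $c,v\in W\subseteq V$, put $\epsilon_W(c,v)=\min\{s(U)\mid c,v\in U\subseteq W\}$. Clearly $\epsilon_W(c,v)\ge\epsilon(c,v)$.

**Algorithm Label**

1. Draw $\lceil18\ln n\rceil$ forests independently and uniformly from the list of Lemma 6.
2. For each forest drawn, call its components the *pieces* of level 0. Process each piece $W$, of level $i$ say, as follows:
   - Choose a *centre* $c\in W$ whose deletion splits the piece into subtrees with at most $|W|/2$ vertices each. These subtrees become pieces of level $i+1$.
   - At each $v\in W$, store $c$ and $\epsilon_W(c,v)$.

Given $u$ and $v$, the estimate $\hat\epsilon(u,v)$ is the minimum of $\sigma$ and of the sums $\epsilon_W(c,u)+\epsilon_W(c,v)$. Here $W$ ranges over the pieces containing both vertices, and $c$ is the centre of $W$.

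**Theorem 2** *The algorithm* **Label** *uses $O(n\log n)$ max-flow computations on networks with $O(m)$ arcs, and $O(nm\log^2n)$ further operations. It stores $O(\log^2n)$ numbers per vertex, from which an estimate is computed in $O(\log^2 n)$ operations. With probability at least $1-1/n$,*
$$\epsilon(u,v)\le\hat\epsilon(u,v)\le2\epsilon(u,v)\qquad\text{for all }u,v\in V.$$
*For polynomially bounded integer weights, all estimates are found in $nm^{1+o(1)}$ time.*

**Proof:** The left inequality follows from Lemma 1 and $\epsilon\le\sigma$. The right inequality is immediate if $\epsilon(u,v)>\sigma/2$.

Otherwise fix $U$ containing $u$ and $v$ with $s(U)=\epsilon(u,v)$. If the list has the property in Lemma 6, then $U$ is disconnected in all the forests drawn with probability at most $(5/6)^{18\ln n}\le n^{-3}$. Summing over pairs and adding the failure probability of Lemma 6 gives at most $1/n$.

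So suppose that $U$ is connected in one of the forests drawn. Then it lies in a piece of level 0. Whenever it lies in a piece and misses the centre, it lies in a piece of the next level. Hence some piece $W\supseteq U$ has its centre $c$ in $U$. Both $\epsilon_W(c,u)$ and $\epsilon_W(c,v)$ are then at most $s(U)$, as required.

In each forest there are $O(\log n)$ levels. The pieces of level $i$ are disjoint and have at most $n/2^i$ vertices. By Section 7.1, one max-flow computation evaluates one number $\epsilon_W(c,v)$ in each of these pieces simultaneously. A forest therefore costs at most $\sum_i n/2^i\le2n$ flows.

Gabow's algorithm [10] finds $\sigma$ within the stated number of operations. For integer weights, $\sigma$ has denominator less than $n$. The last assertion follows by scaling, since a maximum flow with polynomially bounded integer capacities can be found in $m^{1+o(1)}$ time [1]. **q.e.d**

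The factor 2 is the limit for estimates of this form. Among the vertices $v_i$ of the example opening Section 3, both $\sigma$ and any sum of two positive capacities are twice the true value.

## 5 Lower Bounds

We first show that flows into two sinks of a directed network can be realized as augmentation capacities.

Let $H$ be an acyclic network with source $o$, remaining nodes $S$, no arcs entering $o$, and positive integer capacities of total $C$. Let $\mathrm{in}(x)$ be the capacity entering $x$. Define a graph on $S\cup\{h,h'\}$ as follows.

- Each arc inside $S$ becomes an edge whose weight is its capacity.
- Each $x\in S$ is joined to $h$ with weight $2C-\mathrm{in}(x)$.
- The edge $hh'$ has weight $2C$.

Compute slacks with $\sigma=2C$. For $U\subseteq S$,
$$s(U\cup\{h\})=\sum_{x\in U}\mathrm{in}(x)-w(\mathcal E(U)).$$
This is the capacity entering $U$ in $H$, so it lies between 0 and $C$. If $|U|\ge2$, then $s(U)\ge2C-C=C$. Adding $h'$ to a nonempty set never lowers its slack, and $s(\{h,h'\})=0$. By the max-flow min-cut theorem, we obtain

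**Lemma 7** *This graph has fractional arboricity $2C$. For distinct $a,b\in S$, the capacity $\epsilon(a,b)$ equals the maximum flow from $o$ to $\{a,b\}$ in $H$.*

**Theorem 3** *The following hold for graphs with polynomially bounded integer weights.*

*(a) Any representation from which all augmentation capacities can be recovered exactly needs $\Omega(n^2)$ bits in the worst case.*

*(b) Assuming SETH, there is no $\eta>0$ for which all augmentation capacities can be computed exactly in $O(n^{3-\eta})$ time, even when $m=O(n\log^2n)$.*

*(c) There are graphs for which every dominating tree has stretch $\Omega(n)$ on some pair.*

**Proof:** (a) Let $M$ be a $k\times k$ zero-one matrix. Take nodes $x_i,a_i,b_i$ for $1\le i\le k$. Take unit arcs $o\to x_j$ for all $j$, $x_j\to b_i$ for $i\ne j$, and $x_j\to a_i$ whenever $M_{ij}=1$. The maximum flow into $\{a_i,b_j\}$ is $k-1+M_{ij}$. By Lemma 7, graphs with $3k+2$ vertices have at least $2^{k^2}$ different tables of capacities.

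(b) In the three-set orthogonal vectors problem, we are given sets $\mathcal A,\mathcal B,\mathcal C$, each consisting of $k$ vectors in $\{0,1\}^d$, where $d=\lceil\log^2k\rceil$. We must decide whether $\sum_i a_ib_ic_i=0$ for some $a\in\mathcal A$, $b\in\mathcal B$, $c\in\mathcal C$. Under SETH this has no $O(k^{3-\eta})$ algorithm for any $\eta>0$, by the reduction of Williams [22] with the variables split into three groups.

Identify each $c\in\mathcal C$ with its support, which we may assume is nonempty. Take a node for each vector and each coordinate, with these arcs:

- $o\to c$ of capacity $|c|-1$, omitted if this is zero;
- $c\to i$ of capacity 1, for each $i\in c$;
- $i\to a$ of capacity $k$ if $a_i=0$, and $i\to b$ of capacity $k$ if $b_i=0$.

For a pair $a,b$, let $Z=\{i\mid a_ib_i=0\}$. The maximum flow into $\{a,b\}$ is
$$\sum_{c}\min(|c|-1,|c\cap Z|)=\sum_{i\in Z}|\{c\mid i\in c\}|-|\{c\mid c\subseteq Z\}|.$$
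After preprocessing, the sum on the right takes $O(d)$ time per pair. The last term counts the vectors $c$ that complete $a,b$ to a solution. So the table of capacities decides the instance in $O(k^2d)$ further time. The graph of Lemma 7 has $\Theta(k)$ vertices and $O(kd)$ edges.

(c) Take a cycle of $k\ge3$ edges, each of weight $k-2$, and one pendant edge of weight $k$. Then $\sigma=k$. A set inducing a path with $j$ edges of the cycle has slack $2j$. The whole cycle has slack $k$, and a disconnected set has slack at least $k$. Hence, on the cycle, $\epsilon$ is twice the usual distance. Rabinovich and Raz [20] proved that every embedding of the $k$-cycle in a weighted tree has distortion $\Omega(k)$. **q.e.d**

For the sparse graphs of part (b), Theorem 2 gives all capacities within a factor of 2 in $n^{2+o(1)}$ time.

## 6 Conclusions

Augmentation capacities have no exact description of Gomory–Hu size. One random tree describes them within a constant factor in expectation, and $O(n\log n)$ flows determine all of them within a factor of 2 with high probability. We have not shown that the constant 32 is optimal. We also leave open whether a representation of nearly linear size can achieve a fixed factor below 2.

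## 7 Appendix

### 7.1 A Network Flow Model for the Slack Function

We use the known passage from forests to rooted cuts (see [10, 2]). Divide the weight of each edge between its two ends so that no vertex receives more than $\sigma$. This transportation problem is feasible because $w(\mathcal E(U))\le\sigma|U|$ for all $U$. One max-flow computation solves it.

Form a network $N$ on $V$ together with a new source $o$. For each edge $uv$, take arcs $u\to v$ and $v\to u$, each with capacity equal to the share received by its head. Add an arc $o\to v$ for each $v$, with capacity chosen so that the total capacity entering $v$ is $\sigma$. The capacity entering a nonempty $U\subseteq V$ is then
$$\rho(U)=\sigma|U|-w(\mathcal E(U))=\sigma+s(U).\tag{6}$$

To minimize $s(U)$ subject to $A\subseteq U\subseteq W$, with $A$ nonempty, keep only the arcs whose heads lie in $W$. Merge all nodes outside $W$ into the source, and merge $A$ into a sink. By (6), the maximum flow exceeds the required minimum by exactly $\sigma$.

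For disjoint sets $W$, these networks use disjoint sets of arcs of $N$. If we join them in parallel between a common source and a common sink, a single maximum flow solves all of them.

### 7.2 Proof of Lemma 6

We follow the rounding and packing method of [3], giving the details needed to treat all sets $U$ at once.

*Rounding.* Let $K=3600n$. Multiply the capacities of $N$ by $K/\sigma$. Round each capacity independently to an adjacent integer $k_a$, preserving its expectation. By (6), the rounded capacity entering a nonempty $U$ has mean $K\rho(U)/\sigma\ge K$. By the Chernoff bound, it deviates from its mean by more than one twentieth of that mean with probability at most $2e^{-K/1200}=2e^{-3n}$.

Since $2^{n+1}e^{-3n}\le1/(2n)$, we may assume that no set deviates this much. Every nonempty $U\subseteq V$ is then entered by capacity at least $L=19K/20$. By Edmonds' branching theorem [6], there exist $L$ spanning arborescences rooted at $o$ which together use each arc $a$ at most $k_a$ times.

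*Packing.* Discard the arcs with $k_a=0$, and let $M$ be the number of arcs left. Start with $y_a=1$ for every arc. Repeat the following $J=\lceil250L\ln M\rceil$ times: find a cheapest spanning arborescence for the costs $y_a/k_a$, and multiply $y_a$ by $1+1/(10k_a)$ on each of its arcs.

By averaging over the $L$ arborescences above, the cheapest one costs at most $\sum_a y_a/L$. So each round multiplies $\sum_a y_a$ by at most $1+1/(10L)$. If an arc $a$ is used $t_a$ times, its final weight is at least $1.1^{t_a/k_a}$, by Bernoulli's inequality. Therefore
$$\frac{t_a}{k_a}\ln1.1\le\ln M+\frac{J}{10L}\le0.104\,\frac JL,$$
which gives $t_a/J\le1.1\,k_a/L$.

*Counting entering arcs.* Let $s(U)\le\sigma/2$. The average number of arcs entering $U$ in the $J$ arborescences is at most
$$1.1\cdot\frac{21}{20}\cdot\frac32\cdot\frac KL<\frac{11}6.$$
Each arborescence enters $U$ at least once, so at least one sixth of them enter it exactly once. Such an arborescence has $|U|-1$ arcs inside $U$, and these connect $U$. Deleting $o$ and forgetting directions gives the required forests.

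There are $O(n\log n)$ rounds, and each takes $O(m+n\log n)$ operations [11]. The numbers $y_a$ lie between 1 and $M^{O(1)}$. As $0.104/\ln1.1$ is strictly less than $1.1$, it is enough to keep $O(\log n)$ bits of each. **q.e.d**
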